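# Dynamic Programming and Convex Hierarchies: Least-Squares Ultrametrics for Pyramidal Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an ultrametric closest to a given dissimilarity, by least squares or least absolute deviations, is NP-hard. We prove that when the dissimilarity is pyramidal (Robinson), for example a distance between points on a line, both problems can be solved exactly with $O(n^3\log n)$ arithmetic operations. For such a dissimilarity and every $1\le p<\infty$, some closest ultrametric in the $L_p$ norm has only intervals as clusters. This follows from a convexity theorem for nested partitions with a free number of clusters, in which each level has its own signed pair costs, compatible with a common ordering. For every fixed rational $0\le p<1$ the fitting problem is NP-hard even for pyramidal dissimilarities.

**Key Words.** Hierarchical clustering, Ultrametric fitting, Dynamic programming, Pyramidal dissimilarity, Convex clustering, Correlation clustering.

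## 1. Introduction

Our starting point is the paper by Batagelj, Korenjak-Černe, and Klavžar [3]. They studied when a clustering problem on ordered units has a solution consisting of intervals, so that dynamic programming solves it exactly. For pyramidal dissimilarities they obtained such solutions for criteria based on diameters and on suitably ordered representatives. For criteria that sum over pairs of units, with a prescribed number of clusters, they gave a counterexample.

We show that sums over pairs, with costs of either sign, do have convex solutions when the number of clusters is left free. Moreover, this holds for all levels of a hierarchy at once. The main application is an exact polynomial algorithm for the least-squares dendrogram of a pyramidal dissimilarity.

Our notation is close to that of [3]:

- $E$ is a set of $n$ units, with a linear ordering $\preceq$.
- $w\colon E\to\mathbb R^+$ is a positive weight, and $w(C)=\sum_{X\in C}w(X)$.
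- $d$ is a dissimilarity on $E$: it is symmetric, nonnegative, and $d(X,X)=0$.
- $\mathcal U$ is the set of *ultrametrics* on $E$, that is, of dissimilarities $u$ with $u(X,Z)\le\max(u(X,Y),u(Y,Z))$ for all $X,Y,Z$.

The clusters of an ultrametric $u$ are the classes of the equivalence relations $u\le h$, $h\ge0$. They form a dendrogram. For $0\le p<\infty$, with the convention $0^0=0$, the *fitting problem* $(\mathcal U,P_p)$ asks for an ultrametric that minimizes

$$P_p(u)=\sum_{X\prec Y}w(X)w(Y)\,|d(X,Y)-u(X,Y)|^p .$$

The least-squares problem goes back to Cavalli-Sforza and Edwards [6] and Hartigan [15]. The cases $p=1,2$ are NP-hard [11], [17], whereas the maximum error can be minimized in polynomial time [12]. For unit weights, Ailon and Charikar [1] approximate the $L_p$ error within a factor $O((\log n\log\log n)^{1/p})$. For $p=1$ a constant factor was obtained in [10] and reduced to 25.7846 in [2]. For $p=0$ a factor 5 is known [8]. We know of no earlier exact polynomial algorithm for $p=1$ or $p=2$, even for points on a line.

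The closest structural result is due to Mannaa [18], who solved cluster editing for points on a line by dynamic programming over intervals. A weighted variant was considered by Bellitto *et al.* [4]. These papers concern a single partition. They cannot be applied level by level, because optimal partitions at different levels need not be nested. Hubert, Arabie, and Meulman [16] use dynamic programming to construct hierarchies under an imposed ordering constraint. For pyramidal dissimilarities and the criteria $P_p$, $p\ge1$, we prove that such a constraint loses nothing.

Theorem 1 is the convexity theorem, and Theorem 2 transfers it to ultrametrics. Theorem 3 shows that the resulting property characterizes pyramidality. Theorem 4 gives the hardness for $p<1$, and Theorem 5 gives the algorithms.

## 2. Criterion Functions

A *cost* $c$ is a symmetric real function on pairs of distinct units. It may take both signs. It is *compatible* with $\preceq$ if

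$$X\prec Y\prec Z\quad\Rightarrow\quad \max(c(X,Y),c(Y,Z))\le c(X,Z),$$

and *strictly compatible* if all these inequalities are strict. A dissimilarity is *pyramidal*, or Robinson, if it is compatible with some ordering. Such an ordering can be found in time $O(n^2)$ [19], so we regard it as given. When convenient we identify the ordered units with $1,\dots,n$.

For a set $C$ and for disjoint nonempty sets $A,B$ we write

$$c[C]=\sum_{X,Y\in C,\ X\prec Y}w(X)w(Y)c(X,Y),$$

$$c[A,B]=\sum_{X\in A,\ Y\in B}w(X)w(Y)c(X,Y),\qquad \bar c[A,B]=\frac{c[A,B]}{w(A)w(B)} .$$

A *hierarchy with $m$ levels* is a sequence $\mathbf H=(\mathbf C_1,\dots,\mathbf C_m)$ of partitions of $E$ in which $\mathbf C_t$ refines $\mathbf C_{t+1}$. Consecutive partitions may coincide, and there is no restriction on the numbers of clusters. The set of these hierarchies is denoted by $\mathcal H_m$. A hierarchy is *convex* if all its clusters are intervals. Given costs $c_1,\dots,c_m$, our first criterion function is

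$$P(\mathbf H)=\sum_{t=1}^m\ \sum_{C\in\mathbf C_t}c_t[C].$$

Several familiar problems have the form $(\mathcal H_m,P)$.

(a) For $m=1$ it is clique partitioning. Taking $c_1=d-\lambda$ gives, up to a factor 2, the criterion $SS$ of [3] with a reward $\lambda$ for each joined pair.

(b) Suppose that a graph is given at each level, and that $c_t$ equals $-\delta_t$ on its edges and $\delta_t$ on its nonedges, where $\delta_t>0$. This is hierarchical correlation clustering [10]. The costs are compatible when $\preceq$ is a proper interval ordering of every one of the graphs.

(c) Given several partitions, let $c_1(X,Y)$ be the number that separate $X$ and $Y$ minus the number that join them. For $m=1$ this is the median partition problem. The cost is compatible when the given partitions are convex.

Our second criterion function is defined on ultrametrics by a *loss* $f$:

$$P_f(u)=\sum_{X\prec Y}w(X)w(Y)\,f(d(X,Y),u(X,Y)).$$

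We call $f$ a *Monge loss* if $f(a,b)-f(a,b')$ is nondecreasing in $a$ whenever $b<b'$. Every convex function of $a-b$ is a Monge loss. This includes $|a-b|^p$ for $p\ge1$, and for $p>1$ the difference is strictly increasing.

The two criteria are connected by decomposing an ultrametric into levels, as in [1] and [14]. Fix values $0\le h_1<\dots<h_{m+1}$. If $u$ takes only these values on pairs of distinct units, let $\mathbf C_t$ consist of the classes of $u\le h_t$. This is a bijection between such ultrametrics and $\mathcal H_m$. Under it, $u$ is compatible with $\preceq$ exactly when $\mathbf H$ is convex. Telescoping gives

$$P_f(u)=\text{const}+P(\mathbf H),\qquad c_t(X,Y)=f(d(X,Y),h_t)-f(d(X,Y),h_{t+1}). \tag{1}$$

If $d$ is compatible and $f$ is a Monge loss, then every $c_t$ is compatible.

## 3. Convex Hierarchies

The essential case is that of two interleaved clusters at the top level. We consider a family of changes to the hierarchy and show that a suitable weighted sum of their effects is nonpositive.

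The *restriction* of a hierarchy to $S\subseteq E$ is obtained by intersecting its clusters with $S$. Its convexity refers to the ordering induced on $S$.

**LEMMA 1.** *Let $c_1,\dots,c_m$ be compatible with $\preceq$, and let $\mathbf H$ be an optimal hierarchy with $\mathbf C_m=\{S,S'\}$. Suppose that the restrictions of $\mathbf H$ to $S$ and to $S'$ are convex, but $\mathbf H$ is not. Then there is another optimal hierarchy.*

PROOF. Divide $E$ into *runs* $Q_1\prec\dots\prec Q_s$, the maximal intervals contained in $S$ or in $S'$. They belong alternately to the two top clusters. Since $\mathbf H$ is not convex, $s\ge3$.

For $1<i<s$, a cluster containing both $\max Q_{i-1}$ and $\min Q_{i+1}$ is called a *bridge* over $Q_i$. There is at most one at each level. The levels having one form a range $t_i\le t\le m$, and the bridge grows with $t$. Write the bridge at level $t$ as $L_i^t\cup R_i^t$, where $L_i^t\prec Q_i\prec R_i^t$. There are no bridges over $Q_1$ and $Q_s$.

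Convexity of the two restrictions has the following consequences.

(B1) If a cluster lies in the top cluster that does not contain $Q_i$, and has units on both sides of $Q_i$, then it is a bridge over $Q_i$.

(B2) Either $Q_{i+1}\subseteq R_i^t$ or $R_i^t\subseteq Q_{i+1}$. Likewise, either $Q_{i-1}\subseteq L_i^t$ or $L_i^t\subseteq Q_{i-1}$.

We use two kinds of changes.

*Cuts.* Fix $1<i<s$ and $t_i\le\tau\le m$. At each level $t_i\le t\le\tau$ replace the bridge over $Q_i$ by its two parts. By (B1), any cluster of a lower level contained in this bridge is either itself a bridge, and is also cut, or lies in one of the parts. The result is therefore a hierarchy. Put $\gamma_i^t=c_t[L_i^t,R_i^t]$. Optimality of $\mathbf H$ gives

$$\sum_{t=t_i}^{\tau}\gamma_i^t\le0\qquad(t_i\le\tau\le m). \tag{2}$$

*Transfers.* Fix $1\le i\le s$. At every level remove the units of $Q_i$ from their clusters. If the level has a bridge over $Q_i$, add all of $Q_i$ to that bridge. Otherwise make the sets $C\cap Q_i$, $C\in\mathbf C_t$, separate clusters. Discard empty sets. Since bridges persist and grow with the level, the result is a hierarchy $\mathbf H_i$. Put

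$$\Delta_i=P(\mathbf H_i)-P(\mathbf H)\ge0 .$$

We shall prove that

$$\sum_{i=1}^s\frac{\Delta_i}{w(Q_i)}\le0. \tag{3}$$

Then every $\Delta_i$ is zero. The hierarchy $\mathbf H_2$ differs from $\mathbf H$, because it joins $Q_1$ and $Q_2$ at the top level, so the lemma follows.

Consider the pairs affected by the transfer of $Q_i$ at level $t$. New pairs are joined only if there is a bridge over $Q_i$. They are the pairs between $Q_i$ and the bridge, together with the set $N_i^t$ of pairs inside $Q_i$ that $\mathbf C_t$ separates. By (B1), the pairs that cease to be joined are those in

$$L_{i-1}^t\times(R_{i-1}^t\cap Q_i)\qquad\text{and}\qquad (L_{i+1}^t\cap Q_i)\times R_{i+1}^t,$$

whenever the corresponding bridges exist. Collecting the terms that belong to each bridge, we obtain

$$\sum_{i=1}^s\frac{\Delta_i}{w(Q_i)}=\sum_{i=2}^{s-1}\sum_{t=t_i}^m\,(a_i^t+b_i^t+g_i^t), \tag{4}$$

where, with $L=L_i^t$, $R=R_i^t$, and $c=c_t$,

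$$a_i^t=\frac{c[L,Q_i]}{w(Q_i)}-\frac{c[L,R\cap Q_{i+1}]}{w(Q_{i+1})},\qquad
b_i^t=\frac{c[Q_i,R]}{w(Q_i)}-\frac{c[L\cap Q_{i-1},R]}{w(Q_{i-1})},$$

$$g_i^t=\frac1{w(Q_i)}\sum_{\{X,Y\}\in N_i^t}w(X)w(Y)c(X,Y).$$

To estimate these terms, set

$$\alpha=\frac{w(L\cap Q_{i-1})}{w(Q_{i-1})},\qquad \beta=\frac{w(R\cap Q_{i+1})}{w(Q_{i+1})},\qquad \nu=\sum_{\{X,Y\}\in N_i^t}w(X)w(Y).$$

Compatibility gives $\bar c[L,Q_i]\le\bar c[L,R\cap Q_{i+1}]$. Hence

$$a_i^t=w(L)\bigl(\bar c[L,Q_i]-\beta\,\bar c[L,R\cap Q_{i+1}]\bigr)
\le w(L)(1-\beta)\,\bar c[L,R\cap Q_{i+1}]=\frac{1-\beta}{w(R)}\,\gamma_i^t .$$

The last equality is trivial if $\beta=1$. If $\beta<1$, it holds because $R\subseteq Q_{i+1}$ by (B2). Symmetrically,

$$b_i^t\le\frac{1-\alpha}{w(L)}\,\gamma_i^t .$$

Finally, a pair inside $Q_i$ costs no more than any pair in $L\times R$. Its cost is thus at most $\bar c[L,R]$, and

$$g_i^t\le\frac{\nu}{w(L)w(Q_i)w(R)}\,\gamma_i^t .$$

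Altogether $a_i^t+b_i^t+g_i^t\le\theta_i^t\gamma_i^t$, where

$$\theta_i^t=\frac{1-\alpha}{w(L)}+\frac{1-\beta}{w(R)}+\frac{\nu}{w(L)w(Q_i)w(R)}\ \ge0 .$$

An individual $\gamma_i^t$ may be positive. However, as $t$ increases, $\alpha$, $\beta$, $w(L)$, and $w(R)$ do not decrease, and $\nu$ does not increase. Therefore $\theta_i^t$ is nonincreasing in $t$. With $\theta_i^{m+1}=0$, summation by parts and (2) give

$$\sum_{t=t_i}^m\theta_i^t\gamma_i^t=\sum_{\tau=t_i}^m(\theta_i^\tau-\theta_i^{\tau+1})\sum_{t=t_i}^{\tau}\gamma_i^t\le0 .$$

Together with (4) this proves (3). □

**LEMMA 2.** *If the costs are compatible with $\preceq$ and $(\mathcal H_m,P)$ has a unique solution $\mathbf H$, then $\mathbf H$ is convex.*

PROOF. We use induction on $n+m$. The cases $n=1$ and $m=0$ are trivial.

If $U$ is a union of top clusters, then the restriction of $\mathbf H$ to $U$ is the unique solution on $U$. Indeed, any hierarchy on $U$ can be combined with the restriction of $\mathbf H$ to $E\setminus U$, and the two values of the criterion add.

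*Case 1: $\mathbf C_m=\{E\}$.* The first $m-1$ levels form the unique solution for $c_1,\dots,c_{m-1}$, and are convex by induction.

*Case 2: $\mathbf C_m$ has two clusters.* Both restrictions are convex by induction. By Lemma 1 and uniqueness, $\mathbf H$ is convex.

*Case 3: $\mathbf C_m$ has at least three clusters.* Let $X\prec Y\prec Z$, with $X$ and $Z$ in a cluster $C$ of some level. The three units lie in a union $U\ne E$ of at most two top clusters. The restriction to $U$ is convex by induction, so $Y\in C$. □

**THEOREM 1.** *Let $c_1,\dots,c_m$ be compatible with the same ordering. Then, for any positive weights, $(\mathcal H_m,P)$ has a convex solution. If all the costs are strictly compatible, every solution is convex.*

PROOF. Suppose first that the costs are strictly compatible, and let $\mathbf H$ be optimal. Decrease $c_t(X,Y)$ by $\varepsilon$ if $\mathbf C_t$ joins $X$ and $Y$, and increase it by $\varepsilon$ otherwise. This makes $\mathbf H$ the unique solution. For small $\varepsilon>0$ the costs remain compatible, so Lemma 2 applies.

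In general, the costs $c_t(i,j)+\varepsilon|i-j|$ are strictly compatible for every $\varepsilon>0$. Since $\mathcal H_m$ is finite, one convex hierarchy is optimal along a sequence $\varepsilon\to0$. It is then optimal for $\varepsilon=0$. □

**THEOREM 2.** *Let $d$ be compatible with $\preceq$ and let $f$ be a Monge loss. For every ultrametric $u$ there is a compatible ultrametric $u'$ with $P_f(u')\le P_f(u)$ whose values on pairs of distinct units are among those of $u$.*

*If $d$ is strictly compatible and $1<p<\infty$, then every solution of $(\mathcal U,P_p)$ is compatible.*

PROOF. Take the values of $u$ as $h_1<\dots<h_{m+1}$ in (1), and apply Theorem 1. Under the assumptions of the second assertion the costs in (1) are strictly compatible. □

In particular, a compatible solution also exists when the heights of the dendrogram must be chosen from a prescribed finite set. The next theorem shows that the assumption on $d$ cannot be weakened if all weights are allowed.

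**THEOREM 3.** *Fix $1\le p<\infty$. A dissimilarity $d$ is compatible with $\preceq$ if and only if, for every choice of positive weights, $(\mathcal U,P_p)$ has a solution compatible with $\preceq$.*

PROOF. The set $\mathcal U$ is closed, and $P_p$ is continuous with bounded sublevel sets. A solution therefore exists. If $d$ is compatible, Theorem 2 provides a compatible one.

Suppose that $d$ is not compatible. Reversing the ordering if necessary, we find $X\prec Y\prec Z$ with $\delta=d(X,Y)-d(X,Z)>0$. Give $X$ weight $W$ and all other units weight 1. Every compatible $u$ has $u(X,Y)\le u(X,Z)$, and hence $P_p(u)\ge W(\delta/2)^p$.

On the other hand, the ultrametric defined for $U\ne V$ by

$$u_0(U,V)=\max(d(X,U),d(X,V))$$

agrees with $d$ on all pairs containing $X$. Thus $P_p(u_0)$ does not depend on $W$. For large $W$ no compatible ultrametric is optimal. □

For $p<1$ the loss is no longer a Monge loss, and pyramidality does not make the problem tractable.

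**THEOREM 4.** *For every fixed rational $0\le p<1$, finding a solution of $(\mathcal U,P_p)$ is NP-hard, even for unit weights and pyramidal dissimilarities with polynomially bounded integer values.*

PROOF. We use the theorem of Choi, Nakajima, and Rim [9] that finding an induced bipartite subgraph with the largest number of vertices is NP-hard in cubic graphs. We first express this as an orientation problem, similar to the one in [5].

Let $G$ be cubic, with vertices $1,\dots,k$ and edges $e_1,\dots,e_r$, where $r=3k/2$. For an orientation of $G$, let $D$ be the number of pairs of edges with different heads. The number $\binom i2$ equals $i-1$ for $i=1,2$, and equals $i$ for $i=0,3$. Summing over the indegrees gives

$$D=\binom r2-(r-k)-(\text{number of sources and sinks}).$$

The sources and sinks induce a bipartite subgraph. Conversely, the two classes of any induced bipartite subgraph can be made sources and sinks. It is therefore NP-hard to find an orientation attaining the minimum $D^*$ of $D$.

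*Construction.* Put $\kappa=2^{1-p}-1\in(0,1]$. Choose integers $N$ and $M$, polynomially bounded in $r$, such that

$$N^{1-p}>17r^5/\kappa,\qquad r^2N^p/\kappa\le M\le2r^2N^p/\kappa .$$

In particular $N\ge4r$. For each edge $e_x=\{j,j'\}$ form a list consisting of the $2N+1$ integers from $2x-N$ to $2x+N$ and of two additional entries $j,j'$. Sort it as

$$v_x(1)\ge\dots\ge v_x(2N+3).$$

We have $v_x(a)\le v_{x+1}(a)$ for all $a$. To see this, count the entries not exceeding an integer $h$ as $x$ increases by one. If $1\le h\le k$, the count among the consecutive integers drops by two, and the count among the additional entries rises by at most two. For other $h$, the first count does not rise and the second does not change.

The units are arranged as

$$A_1\prec\dots\prec A_{2N+3}\prec Y_1\prec\dots\prec Y_r,$$

where each $A_a$ is a group of $M$ units and each $Y_x$ is a single unit. Let $A$ be the union of the groups. Set $d=0$ inside $A$ and among the $Y_x$, and set

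$$d(X,Y_x)=N+v_x(a)\qquad(X\in A_a).$$

By the two monotonicity properties of $v_x(a)$, this dissimilarity is compatible with the ordering.

*Estimates for one edge.* For $e_x=\{j,j'\}$ define

$$\varphi_x(h)=\sum_a|v_x(a)-h|^p=\psi(h-2x)+|h-j|^p+|h-j'|^p,\qquad \psi(h)=\sum_{i=-N}^N|h-i|^p .$$

Put $\ell=|j-j'|\ge1$ and $\mu_x=\psi(0)+\ell^p$. We claim:

(i) $\varphi_x(h)\ge\mu_x$ for every real $h$;

(ii) $\varphi_x(h)\ge\mu_x+\kappa$ if $h$ is at distance at least $1/2$ from both $j$ and $j'$;

(iii) $\varphi_x(h)\le\mu_x+8r^2N^{p-1}$ if $h\in\{j,j'\}$.

The function $z^p$ is nondecreasing, concave, and subadditive on $[0,\infty)$. Thus the even function $\psi$ is concave between consecutive integers. For integers $z\ge0$,

$$\psi(z+1)-\psi(z)=(N+z+1)^p-|N-z|^p\ge0 .$$

Hence $\psi\ge\psi(0)$, and (i) follows by subadditivity. For $z<2r$ the displayed difference is at most $2(2z+1)N^{p-1}$. Summing these bounds gives (iii), since there $|h-2x|\le2r$.

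For (ii), if $h$ is outside the segment between $j$ and $j'$, then

$$|h-j|^p+|h-j'|^p\ge\ell^p+2^{-p}\ge\ell^p+\kappa .$$

If $h$ is inside, concavity gives

$$|h-j|^p+|h-j'|^p\ge2^{-p}+(\ell-\tfrac12)^p\ge2^{-p}+\ell^p-(1-2^{-p})=\ell^p+\kappa .$$

*From an orientation to an ultrametric.* Put $B=M\sum_x\mu_x$. Let $h_x$ be the head of $e_x$ in an optimal orientation. Set $u=0$ inside $A$ and $u(X,Y_x)=N+h_x$ for $X\in A$. Set $u(Y_x,Y_y)=0$ if $h_x=h_y$, and $u(Y_x,Y_y)=N+\max(h_x,h_y)$ otherwise. This is an ultrametric, and by (iii),

$$P_p(u)\le B+8Mr^3N^{p-1}+D^*(N+k)^p\le B+D^*N^p+17r^5N^{2p-1}/\kappa .$$

Here we used $(N+k)^p\le N^p+kN^{p-1}$ and $D^*k\le r^3$. By the choice of $N$ and $M$,

$$\min_{\mathcal U}P_p<B+(D^*+1)N^p\le B+M\kappa. \tag{5}$$

*From an ultrametric to an orientation.* Let $u$ be optimal. Choose $X_0\in A$ to minimize $\sigma=\sum_{X\in A}u(X,X_0)^p$. The pairs inside $A$ contribute at least $|A|\sigma/2\ge r\sigma$ to $P_p(u)$.

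Now put $h_x=u(X_0,Y_x)-N$. Since $|u(X,Y_x)-u(X_0,Y_x)|\le u(X,X_0)$, subadditivity shows that the pairs between $A$ and $Y_x$ contribute at least $M\varphi_x(h_x)-\sigma$. Therefore

$$P_p(u)\ge M\sum_x\varphi_x(h_x)+\sum_{x<y}u(Y_x,Y_y)^p .$$

By (i), (ii), and (5), each $h_x$ is at distance less than $1/2$ from an end of $e_x$. Make that end the head of $e_x$.

If $e_x$ and $e_y$ have different heads, then $h_x\ne h_y$. The ultrametric inequality then forces $u(Y_x,Y_y)=N+\max(h_x,h_y)\ge N$. For this orientation we thus have $P_p(u)\ge B+DN^p$, and (5) gives $D=D^*$. □

## 4. Dynamic Programming and Hierarchical Clustering

By Theorem 1, the problem $(\mathcal H_m,P)$ with compatible costs can be solved by nesting Fisher's recurrence [13]. Let $F_t(i,j)$ be the least value of a convex hierarchy on $[i,j]$ for the costs $c_1,\dots,c_t$. Set $F_0=0$ and $F_t(i,i-1)=0$. Choosing the last top cluster $[l,j]$ gives

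$$F_t(i,j)=\min_{i\le l\le j}\bigl(F_t(i,l-1)+F_{t-1}(l,j)+c_t\bigl[[l,j]\bigr]\bigr). \tag{6}$$

The interval sums take $O(n^2)$ operations per level. Hence $(\mathcal H_m,P)$ is solved in $O(mn^3)$ operations. For $m=1$ only $i=1$ is needed, and $O(n^2)$ operations suffice. This covers the compatible cases of examples (a)–(c). By (1), it also covers fitting a pyramidal dissimilarity with any Monge loss and a prescribed finite set of heights.

In $(\mathcal U,P_p)$ the heights are unknown real numbers. We show that $O(n^3)$ candidates suffice. From now on $d$ is compatible and $1\le p<\infty$.

For adjacent intervals $A=[i,l]$ and $B=[l+1,j]$, let

$$q(A,B;h)=\sum_{X\in A,\ Y\in B}w(X)w(Y)\,|d(X,Y)-h|^p .$$

Denote the least minimizer of this convex function by $h(A,B)=h(i,l,j)$, and its minimum by $e(i,l,j)$. Clearly $0\le h(i,l,j)\le\max d$. For $p=1$ this height is a weighted median. For $p=2$ it is a weighted mean, whose role in least-squares dendrograms is classical [7].

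**LEMMA 3.** *If $i'\le i\le l<j\le j'$, then $h(i,l,j)\le h(i',l,j')$.*

PROOF. Let $g(a,h)$ be the right derivative of $|a-h|^p$ with respect to $h$. It is nonincreasing in $a$. The number $h(A,B)$ is the least $h$ for which the weighted mean of $g(d(X,Y),h)$ over $A\times B$ is nonnegative.

Extend $B$ to the right. For each $X\in A$, every new value $d(X,Y)$ is at least as large as all the old ones. So the mean of $g$ over $Y$ does not increase, and neither does its average over $X$. Hence $h(A,B)$ does not decrease. Extending $A$ to the left is symmetric. □

Consider a binary tree of intervals with root $[1,n]$ and singleton leaves. Give a node that splits $[i,j]$ into $[i,l]$ and $[l+1,j]$ the height $h(i,l,j)$. Call the tree *admissible* if no internal node is higher than its parent.

An admissible tree defines a compatible ultrametric, in which the distance between two units is the height of the node separating them. The value of $P_p$ for this ultrametric is the sum of $e(i,l,j)$ over the internal nodes.

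**LEMMA 4.** *Some solution of $(\mathcal U,P_p)$ is defined by an admissible tree.*

PROOF. By Theorem 3 the compatible solutions form a nonempty compact set. Choose one, $u$, with the least sum of entries.

Let $K$ be a cluster of $u$ with at least two units, and let $\eta$ be its diameter under $u$. Let $K_1\prec\dots\prec K_s$ be the classes of $u<\eta$ in $K$, or the singletons of $K$ if $\eta=0$. These are intervals. Units in different parts are at distance $\eta$, and units outside $K$ are at distance greater than $\eta$ from $K$. For $1\le a<s$ put

$$A=K_1\cup\dots\cup K_a,\qquad B=K_{a+1}\cup\dots\cup K_s .$$

Increasing $u$ by a small common amount on the pairs between $A$ and $B$ gives an ultrametric. This cannot decrease $P_p$, so $h(A,B)\le\eta$.

If $\eta>0$, decreasing $u$ by a small common amount on the pairs between $K_a$ and $K_{a+1}$ gives a compatible ultrametric with a smaller sum of entries. By the choice of $u$ this strictly increases $P_p$. Convexity of $q$ then gives $h(K_a,K_{a+1})\ge\eta$. For $\eta=0$ the same inequality is trivial. By Lemma 3,

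$$\eta\le h(K_a,K_{a+1})\le h(A,K_{a+1})\le h(A,B)\le\eta .$$

We can therefore join $K_1,\dots,K_s$ from left to right by binary nodes, all of height $\eta$. Doing so for every $K$ gives an admissible tree that defines $u$. □

**THEOREM 5.** *Let $d$ be pyramidal and let the units have positive weights. For $p=1$ and $p=2$, an exact solution of $(\mathcal U,P_p)$ can be found with $O(n^3\log n)$ arithmetic operations and comparisons.*

*For every fixed rational $p>1$ and rational data, an ultrametric whose value is within $\varepsilon$ of the minimum can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

PROOF. Let $G[i,l,j]$ be the least value of an admissible tree on $[i,j]$ whose root splits after $l$, or $\infty$ if there is none. Put

$$F(i,i;\eta)=0,\qquad F(i,j;\eta)=\min\{G[i,l,j]:\ i\le l<j,\ h(i,l,j)\le\eta\}\quad(i<j),$$

with $\min\emptyset=\infty$. These quantities are computed as follows.

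```
for len := 1 to n − 1 do
  for i := 1 to n − len do begin
    j := i + len;
    for l := i to j − 1 do begin
      η := h(i, l, j);
      G[i, l, j] := e(i, l, j) + F(i, l; η) + F(l + 1, j; η)
    end;
    sort the indices l by h(i, l, j);
    store the prefix minima of G[i, l, j] in this order,
      with the indices attaining them
  end;
```

Each evaluation of $F$ is a binary search. By Lemma 4, $F(1,n;\infty)$ is the minimum over all ultrametrics, and the stored indices recover a solution. The procedure takes $O(n^3\log n)$ operations once the numbers $h(i,l,j)$ and $e(i,l,j)$ are known. It remains to compute these numbers.

*The case $p=2$.* For any function of pairs, its sums over the pairs inside each interval can be tabulated in $O(n^2)$ operations by inclusion and exclusion. Its sum over the block $[i,l]\times[l+1,j]$ is the sum for $[i,j]$ minus the sums for $[i,l]$ and $[l+1,j]$. Applying this to $w(x)w(y)d(x,y)^a$, $a=0,1,2$, gives each mean $h(i,l,j)$ and each error $e(i,l,j)$ in constant time.

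*The case $p=1$.* We also need the sums for $a=0,1$ restricted to pairs with $d(x,y)\le\tau$, where $\tau$ is one of the $O(n^2)$ values of $d$. Among such pairs $x<y$, let $R_\tau(j)$ be the sum over those with $y\le j$, and let $L_\tau(i)$ be the sum over those with $x<i$. Inserting the pairs in increasing order of $d$ produces all these tables in $O(n^3)$ operations.

If $d(i,j)\le\tau$, the restricted sum inside $[i,j]$ is the full sum. Otherwise it equals $R_\tau(j)-L_\tau(i)$, because by compatibility no pair with $x<i$ and $y>j$ has $d(x,y)\le\tau$. Restricted block sums are therefore available in constant time.

Binary search finds the least $\tau$ for which the pairs with $d\le\tau$ carry at least half the weight of the block. This is $h(i,l,j)$, and the same sums give $e(i,l,j)$. The total is $O(n^3\log n)$ operations.

*Other $p>1$.* Approximate each $h(i,l,j)$ within $\delta$ by bisection in $[0,\max d]$, using the derivative of $q$. Polynomially many digits suffice. Indeed, at distance at least $\delta$ from the minimizer, the absolute value of the derivative is at least a positive constant, depending on $p$, times

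$$(\min w)^2\min\bigl(\delta^{p-1},\ \delta(\max d)^{p-2}\bigr).$$

Round the heights of the solution in Lemma 4 to the nearest of the $O(n^3)$ computed values. Rounding is monotone, so the result is an ultrametric. Its value exceeds the minimum by at most $p\,w(E)^2(\max d)^{p-1}\delta$. Choose $\delta$ to make this at most $\varepsilon/2$. Then apply (1) and (6) to the computed heights, evaluating the costs precisely enough to lose at most a further $\varepsilon/2$. □

For unit weights and $d$ not constant on pairs of distinct units, the least-squares solution also maximizes the cophenetic correlation of Sokal and Rohlf [20]. To see this, regress $d$ on any ultrametric having correlation $\rho>0$ with it, and replace negative fitted values by zero. The result is an ultrametric with squared error at most $(1-\rho^2)V$, where $V$ is the sum of squared deviations of $d$ from its mean. An ultrametric with smaller correlation cannot attain this error.

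## 5. Conclusion

When pair costs are compatible with a common ordering and the numbers of clusters are free, an optimal hierarchy can be chosen convex at all levels simultaneously. For pyramidal dissimilarities this makes ultrametric fitting tractable for $p\ge1$: exactly for $p=1,2$, and to any accuracy for other fixed rational $p$. For fixed rational $0\le p<1$ the problem is NP-hard.

Our proof of convexity uses the product form $w(X)w(Y)$ of the weights of pairs, and our hard instances are not distances on a line. We leave open the complexity for $p<1$ on a line, and whether there is a corresponding convexity theorem for least-squares additive trees and Kalmanson metrics.
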